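# Minimax Rates for the Central Extreme Subspace under Heavy-Tailed Predictors, and the Price of Contour Projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The COPES method of Chen and Zeng estimates the central extreme subspace from the directions of the predictors. It is consistent, but its known rate requires an extra condition on the bias. We determine how far this can be improved when the predictors are elliptical with a smooth power-law density of tail index $\alpha$, the subspace has known dimension $d<p/2$, and the extreme SAVE matrix has an eigenvalue gap. With the predictor distribution known, the rate $n^{-1/(d+\alpha)}$ is attainable however slowly the bias vanishes. In contrast, the worst-case error of every estimator that uses only the responses and the contour-projected predictors can decay arbitrarily slowly. When the bias decays polynomially, we find the exact minimax rate, which has a phase transition with a logarithmic gain at the critical point. For $\alpha\ge1$ and polynomial bias, COPES-SAVE is rate optimal among contour-based estimators, so the loss is due to the projection itself.

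*Keywords and phrases:* conditional extremes, contour projection, heavy-tailedness, minimax lower bound, sufficient dimension reduction.

## 1. Introduction

Extreme regression relies on the $k$ largest of $n$ responses, and the choice of $k$ balances variance against bias. If the bias at exceedance probability $h=k/n$ is of order $h^a$, the balance gives the rate $n^{-a/(2a+1)}$. For the tail index this rate is optimal (Hall & Welsh 1984), and it degenerates as $a\to0$. One might expect the same of dimension reduction for extremes, where the reduced model is also correct only in the limit.

Chen & Zeng (2024) introduced the central extreme subspace (CES) and estimated it by COPES. Following Wang et al. (2008) and Luo et al. (2009), COPES guards against heavy tails by dividing each standardized predictor vector by its length. Chen and Zeng prove consistency, and obtain the rate $k^{-1/2}$ under additional convergence assumptions. This leaves open whether such assumptions are needed, and whether the discarded lengths matter.

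In this paper, we answer both questions for elliptical predictors with a smooth power-law density of tail index $\alpha$, such as the multivariate $t_\alpha$. We assume a continuous response, a known dimension $d<p/2$, and a quantitative form of the exhaustiveness that Chen and Zeng assume for COPES-SAVE. The minimax statements treat the predictor distribution as known.

There are three main results. First, the CES can be estimated at the rate $n^{-1/(d+\alpha)}$, however slowly the bias vanishes. If the location, scatter and density generator have to be estimated, the rate $k^{-1/(d+\alpha)}$ is still available for every $k\to\infty$ with $k/n\to0$, given $\alpha$ and two bounding constants. Second, suppose that the bias is of order $h^a$, and that the signal survives when only a fraction of order $h^\kappa$ of the predictors, the longest ones, is kept. With $s=a+\kappa>0$, the minimax rate is
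$$n^{-\max\{1/(d+\alpha),\ s/(2s+1)\}},$$
except that $n$ becomes $n\log n$ when the two exponents agree. Third, estimators based on contour-projected predictors have no rate that is free of the bias. For $\alpha\ge1$ and $a>0$ their minimax rate is $n^{-a/(2a+1)}$, and COPES-SAVE attains it.

Other approaches to dimension reduction for extremes include Gardes (2018), Xu et al. (2022), Bousebata et al. (2023) and Aghbalou et al. (2024); see Engelke et al. (2026) for a review. We know of no minimax lower bound in this literature, nor of a polynomial rate that holds when the reduced model is approached arbitrarily slowly. Aghbalou et al. (2024) measure the approximation error on average over the predictors, whereas Chen and Zeng bound it uniformly. Our upper bounds depend on this difference, because a uniform bound survives any reweighting of the predictors.

Several ingredients come from other areas. Reweighting a sample around a current estimate and recomputing low-order moments is the localization technique for learning halfspaces (Awasthi et al. 2017, Diakonikolas et al. 2018). Iteratively stretched windows appear in Hristache et al. (2001). Rates governed by the tails of the regressors are familiar from identification at infinity (Chamberlain 1986, Khan & Tamer 2010).

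Section 2 gives background and Section 3 defines the model classes. Section 4 constructs the estimator, and Section 5 states the upper and lower bounds. Complete proofs follow in the Supplementary Material.

## 2. Background

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle x\rangle=(1+\|x\|^2)^{1/2}$. For a matrix $B$, let $\sigma_j(B)$ be its $j$th singular value, $B^+$ its Moore–Penrose inverse, and $\mathrm{SVD}_d(B)$ the span of its $d$ leading left singular vectors. For symmetric $B$, $\mathrm{med}(B)$ is the median eigenvalue. The orthogonal projections onto a subspace $S\subseteq\mathbb R^p$ and its complement are $P_S$ and $Q_S$. The loss is $D(S,V)=\|P_S-P_V\|$. Throughout, $p$ and $d$ are fixed and $1\le d<p/2$.

We use two standard facts about $d$-dimensional subspaces. If $D(S,V)\le1/2$, then $S=(I+A)V$ for a unique $A=Q_VAP_V$, and $\|A\|\le2D(S,V)$. For any two matrices of this form,
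$$D\{(I+A)V,(I+A')V\}\le\|A-A'\|.\tag{2.1}$$
Also, if $M$ has column space $S$, then
$$D\{\mathrm{SVD}_d(M+E),S\}\le2\|E\|/\sigma_d(M).\tag{2.2}$$

### 2.2 The central extreme subspace and COPES

Let $X\in\mathbb R^p$, and let $Y$ have a continuous distribution. Choose $y_h$ with $\Pr(Y>y_h)=h$, and call $h$ the *level* of this threshold. Put
$$\pi_h(x)=\Pr(Y>y_h\mid X=x),\qquad \pi_h^S(x)=\Pr(Y>y_h\mid P_SX=P_Sx).$$
Chen and Zeng call $S$ an extreme dimension reduction (EDR) subspace if $\sup_x|\pi_h(x)-\pi_h^S(x)|=o(h)$ as $h\to0$. The CES is the smallest EDR subspace. It exists when $X$ has support $\mathbb R^p$ (Chen & Zeng 2024, Theorem 1).

For standardized $X$, write $R=\|X\|$ and $\vec X=X/R$. Order the sample by decreasing response, and let $\widehat T_{(m)}=k^{-1}\sum_{i\le m}\vec X_{(i)}\vec X_{(i)}^\top$. The COPES-SAVE estimator is
$$\mathrm{SVD}_d\Big[\frac1k\sum_{m=1}^k\{\widehat T_{(m)}-\mathrm{med}(\widehat T_{(m)})I\}^2\Big].\tag{2.3}$$
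Its theory assumes that $\mathbb E(\vec X\vec X^\top\mid Y>y_h)$ has a limit $T$ as $h\to0$. It also assumes *exhaustiveness*, meaning that the columns of $T-\mathrm{med}(T)I$ span the CES.

### 2.3 Heavy-tailed elliptical predictors

Except in Corollary 1, the predictors are standardized and their density is known.

**(C0)** $X$ has density $g(\|x\|)$, where $g$ is continuously differentiable and, for some $\alpha>0$ and $c_g\geq 1$,
$$c_g^{-1}\le(1+r)^{p+\alpha}g(r)\le c_g,\qquad(1+r)|g'(r)|\le c_g\,g(r).$$
Moreover, $r^{p+\alpha}g(r)$ converges as $r\to\infty$.

The multivariate $t_\alpha$ distribution satisfies (C0). We abbreviate $g(\|x\|)$ to $g(x)$ and set
$$q=d+\alpha>1.$$
The derivative bound gives, uniformly in $x$,
$$g(Nx+v)/g(x)=1+O(\|N-I\|+\|v\|)\quad\text{if }\|N-I\|+\|v\|\le1/2.\tag{2.4}$$
For $\dim S=d$, the density of $P_SX$ at $z$ is of exact order $\langle z\rangle^{-q}$. Integrating $g$ over the remaining coordinates therefore yields
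$$\Pr(R>t)\le Ct^{-\alpha},\qquad\Pr(R\ge t\langle P_SX\rangle\mid P_SX)\le Ct^{-q},\qquad t>0.\tag{2.5}$$

## 3. Model classes for extreme regression

Fix a nondecreasing function $\varepsilon:(0,1]\to(0,1]$, constants $\gamma,c_0,h_0\in(0,1)$, and $\kappa\in[0,1]$. For $\kappa=0$, let $\chi_h\equiv1$. For $\kappa>0$, let
$$\chi_h(x)=\min\{1,(\|x\|/u_h-1)_+\},\qquad u_h=c_0h^{-\kappa/\alpha}.$$
This weight removes short predictor vectors, and $\mathbb E\chi_h(X)\le Ch^\kappa$. Define
$$\Theta_h(x)=\chi_h(x)\frac{xx^\top}{\|x\|^2},\qquad T_h=\mathbb E\{\Theta_h(X)\mid Y>y_h\},\qquad M_S(T)=P_S\Big\{T-\frac{\mathrm{tr}(Q_ST)}{p-d}I\Big\}P_S.$$

**Lemma 1.** *Assume (C0). Let $G$ be a bounded function of $P_Sx$, where $\dim S=d$, and let $T=\int G\Theta_hg$. Then $T=M_S(T)+\mathrm{med}(T)I$.*

**Definition 1.** The class $\mathcal P_\kappa(\varepsilon)$ consists of the laws of $(X,Y)$, with $X$ as in (C0) and $Y$ continuous, that have a $d$-dimensional EDR subspace $S$ such that, for all $h\le h_0$,

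**(C1)** $\sup_x|\pi_h(x)-\pi_h^S(x)|\le h\,\varepsilon(h)$;

**(C2)** $\sigma_d\{M_S(T_h)\}\ge\gamma$.

The subclass $\mathcal P^*_\kappa(\varepsilon)$ consists of the laws in $\mathcal P_\kappa(\varepsilon)\cap\mathcal P_0(\varepsilon)$ for which $\mathbb E(\vec X\vec X^\top\mid Y>y_h)$ converges as $h\to0$.

The subspace $S$ is the CES. Indeed, if $V\subsetneq S$ were an EDR subspace, $T_h$ would be within $o(1)$ of a matrix acting as a scalar on $V^\perp$, contrary to (C2). No smoothness of $\pi_h$ is assumed.

Under (C0), every law with continuous $Y$ that meets the assumptions of COPES-SAVE belongs to $\mathcal P_0(\varepsilon)$ for some $\gamma$, $h_0$ and some $\varepsilon$ with $\varepsilon(h)\to0$. Conversely, every law in $\mathcal P_\kappa^*(\varepsilon)$ meets those assumptions. We prove the lower bounds on this smaller class.

The parameter $\kappa$ describes how large the predictors are when the response is extreme. For example, (C2) holds for a given $\kappa>0$ if the untrimmed matrix has gap $2\gamma$ and $\Pr(R\le2u_h\mid Y>y_h)\le\gamma/2$.

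Below, $C$, $c$ and the constants in $O(\cdot)$ may depend on $p,d,\alpha,c_g,\gamma,c_0,\kappa$, and on $a$ when $\varepsilon(h)=h^a$. In the lower bounds they may also depend on $g$. They do not otherwise depend on $\varepsilon$, $h_0$ or the law.

## 4. Estimation by stretching

Split the sample into three parts of size $n_0=\lfloor n/3\rfloor$. The first supplies thresholds: $\widehat y_h$ is its $\lceil n_0h\rceil$th largest response, and $h'$ denotes the true level of $\widehat y_h$. For the analysis, put
$$G_h=\pi^S_{h'}/h,\qquad T_h^\circ=\int G_h\Theta_hg,\qquad b(h)=\varepsilon(2h)h^\kappa.$$

### 4.1 Stretched contour projection

Let $V$ be a current estimate of $S$, and let $\lambda\ge1$. Define
$$L=P_V+\lambda^{-1}Q_V,\qquad W(x)=\lambda^{-(p-d)}g(Lx)/g(x).$$
After weighting by $W(X)$, the vector $LX$ again has density $g$. The relevant subspace for $LX$ is $L^{-1}S$, whose slope over $V$ is $\lambda$ times that of $S$. The bound (C1), however, is unchanged. In the original coordinates, the bias is therefore divided by $\lambda$.

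For a subsample $\mathcal I$ disjoint from the first part, set
$$\widehat T_h(V,\lambda)=\frac1{|\mathcal I|h}\sum_{i\in\mathcal I}\mathbf 1(Y_i>\widehat y_h)W(X_i)\Theta_h(LX_i).$$

**Lemma 2.** *Consider a law in $\mathcal P_\kappa(\varepsilon)$ and $h\le h_0/2$. Condition on a value of $\widehat y_h$ with $h/2\le h'\le2h$. If $S=(I+A)V$ with $A=Q_VAP_V$ and $\lambda\|A\|\le1/2$, then*

*(i) $W\le C\lambda^q$ and $\mathbb E\{W(X)\mathbf 1(Y>\widehat y_h)\}\le Ch$;*

*(ii) $\|\lambda^{-1}Q_V\mathbb E\widehat T_h(V,\lambda)P_V-AM_V(T_h^\circ)\|\le C\{\lambda\|A\|^2+b(h)/\lambda\}$.*

Part (i) is where heavy tails help: the weights grow only polynomially in $\lambda$.

### 4.2 Pilot estimator

Let $\widetilde T_h$ be the matrix $\widehat T_h(V,1)$, which does not depend on $V$, computed from the second part. Put $\widetilde S_h=\mathrm{SVD}_d\{\widetilde T_h-\mathrm{med}(\widetilde T_h)I\}$.

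**Lemma 3.** *Consider a law in $\mathcal P_\kappa(\varepsilon)$, $h\le h_0/2$ and $0<\eta\le1/2$. With probability at least $1-C/(\eta^2nh)$, we have $|h'/h-1|\le\eta$ and*
$$\max\big[\|\widetilde T_h-T_h^\circ\|,\ \gamma-\sigma_d\{M_S(T_h^\circ)\},\ D(\widetilde S_h,S)\big]\le C\{\eta+b(h)\}.$$

### 4.3 Iteration

A *schedule* specifies a starting level $h_*$, a finite set $\mathcal H$ of levels, numbers $t_h$ for $h\in\mathcal H$, a starting accuracy $\delta_0$ and a target accuracy $\delta_*$. Let $\delta_j=2^{-j}\delta_0$, and let $J$ be the first index with $\delta_J\le\delta_*$. Divide the third part of the sample into blocks of sizes $\nu_j=\lfloor n_02^{j-J}\rfloor$, $0\le j<J$.

Start from $V_0=\widetilde S_{h_*}$. At step $j$, use block $j$ to compute
$$\widehat A_j=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}\lambda_h^{-1}Q_{V_j}\widehat T_h(V_j,\lambda_h)\{M_{V_j}(\widetilde T_h)\}^+,\qquad\lambda_h=t_h/\delta_j.$$
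Set $V_{j+1}=(I+\widehat A_j)V_j$ if $\|\widehat A_j\|\le3\delta_j$, and $V_{j+1}=V_j$ otherwise. The estimator is $\widehat S=V_J$.

Let $t_0\le1/4$ be a small constant, fixed in Section S2. Assuming $b(h)\to0$, choose $h_1\le h_0/2$ with $b(h_1)\le t_0^2$. We use two schedules.

**Schedule I.** For $k\le h_1n$, take $h_*=k/n$, $\mathcal H=\{k/n\}$, $t_h=\delta_0=t_0$ and $\delta_*=k^{-1/q}$.

**Schedule II.** This is used when $\varepsilon(h)=h^a$ and $s=a+\kappa$ satisfies $s(q-2)=1$. Take $h_*=n^{-1/(2s+1)}$, and let $\mathcal H$ contain the powers of $1/2$ in $[h_*^{1/2},h_1]$. Take $t_h=b(h)/t_0$, $\delta_0=h_*^{s/2}$ and $\delta_*=(n\log n)^{-1/q}$.

## 5. Asymptotic theory

### 5.1 A rate without a bias condition

**Theorem 1.** *Assume (C0), $d<p/2$ and $\varepsilon(h)\to0$ as $h\to0$. If $k\to\infty$ and $k\le h_1n$, then Schedule I gives*
$$D(\widehat S,S)=O_P(k^{-1/(d+\alpha)})$$
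*uniformly over $\mathcal P_0(\varepsilon)$. The choice $k=h_1n$ gives the rate $n^{-1/(d+\alpha)}$.*

The bound contains no bias term. For an intermediate sequence, that is, $k\to\infty$ and $k/n\to0$, the estimator requires neither $\varepsilon$ nor $h_0$. Knowledge of the predictor distribution can also be relaxed.

**Corollary 1.** *Let $X=\mu+\Sigma^{1/2}Z$ with $\Sigma$ positive definite, where the law of $(Z,Y)$ is in $\mathcal P_0(\varepsilon)$ and $\varepsilon(h)\to0$. Suppose that $d,\alpha,c_g,\gamma$ are known, that $g$ is unknown, and that consistent estimators of $\mu$ and $\Sigma$ are available. For every intermediate sequence $k$, the CES of $Y$ given $X$ can be estimated with error $O_P(k^{-1/(d+\alpha)})$.*

### 5.2 Minimax rates

For $a\ge0$ and $\kappa\in[0,1]$ with $s=a+\kappa>0$, define
$$r_n=\begin{cases}n^{-1/(d+\alpha)},&s(d+\alpha-2)<1,\\ (n\log n)^{-1/(d+\alpha)},&s(d+\alpha-2)=1,\\ n^{-s/(2s+1)},&s(d+\alpha-2)>1.\end{cases}$$

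**Theorem 2.** *Assume (C0), $d<p/2$ and $\varepsilon(h)=h^a$, with $s=a+\kappa>0$.*

*(i) An estimator with error $O_P(r_n)$ uniformly over $\mathcal P_\kappa(\varepsilon)$ is given, in the three cases respectively, by Schedule I with $k=h_1n$, by Schedule II, and by $\widetilde S_h$ with $h=n^{-1/(2s+1)}$.*

*(ii) If $\gamma,c_0,h_0$ are sufficiently small, depending only on $p,d,g,\kappa$, then for all large $n$,*
$$\inf_{\widehat S}\ \sup_{\mathcal P^*_\kappa(\varepsilon)}\Pr\{D(\widehat S,S)\ge c\,r_n\}\ge1/4,$$
*where the infimum is over all estimators based on the full sample.*

The classes increase with $\varepsilon$. Hence, for constants as in (ii), the rate $n^{-1/(d+\alpha)}$ of Theorem 1 is optimal whenever $\varepsilon(h)\ge h^a$ on $(0,h_0]$ for some $a>0$ with $a(d+\alpha-2)<1$. This includes logarithmically decaying bias. At the critical point, about $\log n$ thresholds contribute equal amounts of information, which explains the logarithm.

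### 5.3 The price of contour projection

Call an estimator *contour-based* if it is a function of $(Y_i,\vec X_i)$, $i=1,\dots,n$. It may use $g$ and all parameters of the class. All three COPES methods, computed with the true location and scatter, are contour-based.

**Theorem 3.** *Assume (C0) and $d<p/2$. Let $\varepsilon$ and $\kappa$ be as in Section 3.*

*(i) If $\gamma,c_0,h_0$ are sufficiently small, depending only on $p,d,g,\kappa$, then every contour-based estimator satisfies, for all $n$ and all $h\le h_0$,*
$$\sup_{\mathcal P_\kappa^*(\varepsilon)}\Pr\Big[D(\widehat S,S)\ge c\,\min\{\varepsilon(h),(nh)^{-1/2}\}^{\max(1,1/\alpha)}\Big]\ge1/4.$$

*(ii) If $k\to\infty$ and $k\le h_0n/2$, the COPES-SAVE estimator (2.3) has error $O_P\{\varepsilon(2k/n)+k^{-1/2}\}$ uniformly over $\mathcal P_0(\varepsilon)$.*

With $h=1/n$, part (i) gives the lower bound $c\,\varepsilon(1/n)^{\max(1,1/\alpha)}$. This can tend to zero arbitrarily slowly, while Theorem 1 gives a polynomial rate on the same class.

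For $\alpha\ge1$ and $\varepsilon(h)=h^a$ with $a>0$, the two parts match at $n^{-a/(2a+1)}$. Comparison with Theorem 2 shows that, in this case, contour projection preserves the minimax rate on $\mathcal P_\kappa^*(\varepsilon)$ if and only if
$$\kappa=0\quad\text{and}\quad a(d+\alpha-2)>1.$$
For $\alpha<1$, we do not claim that the exponent in part (i) is sharp.

**Example 1.** Let $X$ be multivariate $t_\alpha$ with $p\ge3$, and let
$$Y=B|X_1|+(1-B)\,\xi\,\mathrm{sign}(X_1X_2).$$
Here $X$, $B$ and $\xi$ are independent, $B$ is Bernoulli$(1/2)$, and $\xi>0$ is continuous with $\Pr(\xi>y)\sim y^{-\alpha}/\log y$. The CES is $\mathrm{span}(e_1)$. The limiting tail density of $\vec X$ at $\theta$ is proportional to $|\theta_1|^\alpha$, so the limiting gap is $\alpha/(p+\alpha)$. The $(1,2)$ entry of $\mathbb E(\vec X\vec X^\top\mid Y>y_h)$, which is pure bias, has exact order $1/\log(1/h)$. Nevertheless, Theorem 2(i) applies with $a=0$ and $\kappa=1$. It gives the rate $n^{-1/3}$ for $\alpha>2$, $(n\log n)^{-1/3}$ for $\alpha=2$, and $n^{-1/(1+\alpha)}$ for $\alpha<2$.

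**Remark 1.** The estimators of Section 4 serve to establish rates. They are tuned to the class, and we make no claim about adaptation or finite-sample performance.

## Supplementary Material

### S1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** By a change of variables, $T$ commutes with every orthogonal map that fixes $S$ pointwise. Hence $T=P_STP_S+\tau Q_S$ with $\tau=\mathrm{tr}(Q_ST)/(p-d)$. The eigenvalue $\tau$ has multiplicity at least $p-d>p/2$, so it is the median. ∎

**Proof of Lemma 2.** Since $1+\|x\|\le\lambda(1+\|Lx\|)$, (C0) gives $W\le C\lambda^{-(p-d)}\lambda^{p+\alpha}=C\lambda^q$.

By (C1), $\pi_{h'}=h(G_h+e)$ with $|e|\le2\varepsilon(2h)$. Also $\int G_hg=h'/h\le2$. For bounded $\psi$, a change of variables gives
$$h^{-1}\mathbb E\{\mathbf 1(Y>\widehat y_h)W(X)\psi(LX)\}=\int(G_h+e)(L^{-1}x)\,\psi(x)g(x)\,dx.\tag{S.1}$$
The function $G_h$ depends on $x$ only through $(P_V+A^\top)x$. Put $N=I+(\lambda-1)A^\top$. As $(A^\top)^2=0$, we have $\det N=1$, $N^{-1}=I-(\lambda-1)A^\top$, and
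$$(P_V+A^\top)L^{-1}=P_V+\lambda A^\top=(P_V+A^\top)N.$$
Thus $G_h(L^{-1}x)=G_h(Nx)$, and this is a function of $P_{S'}x$, where $S'=(I+\lambda A)V$. By (2.4), $\int G_h(Nx)g(x)\,dx\le C$. Taking $\psi=1$ in (S.1) completes the proof of (i).

Taking $\psi=\Theta_h$ gives $\mathbb E\widehat T_h(V,\lambda)=T'+O\{b(h)\}$, where
$$T'=\int G_h(Nx)\Theta_h(x)g(x)\,dx=\int G_h(x)\Theta_h(N^{-1}x)g(N^{-1}x)\,dx=T_h^\circ+O(\lambda\|A\|).$$
The last step uses (2.4) and $\|\Theta_h(N^{-1}x)-\Theta_h(x)\|\le C\lambda\|A\|$. The latter bound is uniform in $x$ and $h$, because $\chi_h$ can change only if $\|x\|\le4u_h$.

By Lemma 1, $T'$ is $M'=M_{S'}(T')$ plus a multiple of $I$. The columns of $M'$ lie in $S'$, so $Q_VM'=\lambda AM'$. Therefore
$$Q_VT'P_V=\lambda AM'P_V.$$
Finally, $D(S',V)\le\lambda\|A\|$ by (2.1), so $M'=M_V(T_h^\circ)+O(\lambda\|A\|)$. This proves (ii). ∎

**Proof of Lemma 3.** We may assume $n_0h\ge1$. The level $h'$ is distributed as the $\lceil n_0h\rceil$th smallest of $n_0$ uniform variables, so $\mathbb E(h'/h-1)^2\le C/(nh)$. Given $h'\in[h/2,2h]$, the matrix $\widetilde T_h$ has mean $T_h^\circ+O\{b(h)\}$ and total variance at most $C/(nh)$. By Chebyshev's inequality, with the stated probability, $|h'/h-1|\le\eta$ and $\|\widetilde T_h-T_h^\circ\|\le\eta+Cb(h)$.

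On this event, $\sup_x\|\Theta_{h'}(x)-\Theta_h(x)\|\le C\eta$. Hence
$$T_{h'}=\frac h{h'}\int(G_h+e)\Theta_{h'}g=T_h^\circ+O\{\eta+b(h)\},$$
and (C2) at level $h'$ gives the bound on $\sigma_d$. By Lemma 1 and Weyl's inequality,
$$\widetilde T_h-\mathrm{med}(\widetilde T_h)I=M_S(T_h^\circ)+O\{\eta+b(h)\}.$$
If $\sigma_d\{M_S(T_h^\circ)\}\ge\gamma/2$, the bound on $D$ follows from (2.2). Otherwise $\eta+b(h)\ge c$, and it follows from $D\le1$. ∎

### S2 Proofs of the upper bounds

**Proof of Theorems 1 and 2(i).** When $s(q-2)>1$, apply Lemma 3 with $h=n^{-1/(2s+1)}$ and $\eta$ a large multiple of $(nh)^{-1/2}=h^s$. In the other cases, we show that the error is $O_P(\delta_*)$. Both schedules satisfy
$$b(h)/t_0\le t_h\le t_0,\qquad\delta_0\le t_h,\qquad h\in\mathcal H.\tag{S.2}$$
In particular, $\lambda_h\ge1$. Since $q>1$, we have $2^J=o(n)$, and so $\nu_j\ge c\,n2^{j-J}$.

*Step 1: the pilots.* Let $\mathcal E$ be the event that $D(V_0,S)\le\delta_0$ and that the conclusions of Lemma 3 hold with $\eta=t_0^2$ for all $h\in\mathcal H$. In both schedules, $\sum_{h\in\mathcal H}(nh)^{-1}\to0$. In Schedule I, Lemma 3 gives $D(V_0,S)\le2Ct_0^2\le\delta_0$ for small $t_0$. In Schedule II, it gives $D(V_0,S)=O_P(h_*^s)=o_P(\delta_0)$. Thus $\Pr(\mathcal E)\to1$ uniformly.

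In Steps 2 and 3, condition on all data used before block $j$, and suppose that $\mathcal E$ holds and $D(V_j,S)\le\delta_j$. Write $V=V_j$ and $S=(I+A)V$. Then $\|A\|\le2\delta_j$ and $\lambda_h\|A\|\le2t_0\le1/2$.

*Step 2: bias.* Put $\widehat M_h=M_V(\widetilde T_h)$. It is within $Ct_0$ of both $M_V(T_h^\circ)$ and $M_S(T_h^\circ)$. For small $t_0$, it follows that $\|\widehat M_h^+\|\le2/\gamma$ and $M_V(T_h^\circ)\widehat M_h^+=P_V+O(t_0)$. Lemma 2(ii) and (S.2) give
$$\|\mathbb E\widehat A_j-A\|\le C\max_{h\in\mathcal H}\{t_0\|A\|+\lambda_h\|A\|^2+b(h)/\lambda_h\}\le Ct_0\delta_j.$$
The constants so far do not depend on $t_0$. We now fix $t_0$ so small that the preceding requirements hold and the last bound is at most $\delta_j/4$.

*Step 3: variance.* The matrix $\widehat A_j$ is an average of $\nu_j$ independent copies of $|\mathcal H|^{-1}\sum_hZ_h$, where
$$\|Z_h\|_F\le C(\lambda_hh)^{-1}W_h(X)\mathbf 1(Y>\widehat y_h)$$
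and $W_h$ is the weight for $\lambda_h$. Take $\bar h\le h$ in $\mathcal H$. Bound $W_{\bar h}$ by $C\lambda_{\bar h}^q$, and apply Lemma 2(i) with level $\bar h$ and stretch $\lambda_h$. This gives
$$\mathbb E\|Z_h\|_F\|Z_{\bar h}\|_F\le\frac{C\lambda_{\bar h}^q\,\bar h}{\lambda_hh\,\lambda_{\bar h}\bar h}=C\,\frac{\lambda_h^{q-2}}h\Big(\frac{\lambda_{\bar h}}{\lambda_h}\Big)^{q-1}.$$
In Schedule I, the total variance of $\widehat A_j$ is thus at most $C\delta_j^{2-q}n/(\nu_jk)$.

In Schedule II, the identity $s(q-2)=1$ makes $\lambda_h^{q-2}/h$ a constant multiple of $\delta_j^{2-q}$, the same for all $h$. The last factor equals $(\bar h/h)^{s(q-1)}$, which is summable over dyadic $\bar h\le h$. The total variance is therefore at most $C\delta_j^{2-q}/(\nu_j|\mathcal H|)$, and $|\mathcal H|\ge c\log n$ for large $n$.

In both schedules the total variance is at most $C\delta_j^{2-q}2^{J-j}\delta_J^q$. By Chebyshev's inequality,
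$$\Pr(\|\widehat A_j-A\|>\delta_j/2)\le C2^{-(q-1)(J-j)}.\tag{S.3}$$

*Step 4: conclusion.* If $\|\widehat A_j-A\|\le\delta_j/2$, the update is accepted, and $D(V_{j+1},S)\le\delta_{j+1}$ by (2.1). Fix $l\geq1$ and sum (S.3) over $j<J-l$. With probability at least $1-C2^{-(q-1)l}-o(1)$, we obtain $D(V_{J-l},S)\le\delta_{J-l}$. Each later step $j$ moves the estimate by at most $3\delta_j$. On this event,
$$D(V_J,S)\le7\delta_{J-l}\le7\cdot2^l\delta_*.\qquad∎$$

**Proof of Corollary 1.** Use five parts of the sample instead of three. Estimate $\mu$ and $\Sigma$ from the fourth and condition on it. The standardized predictor is $X^*=\widehat\Sigma^{-1/2}(X-\widehat\mu)=NZ+v$, where $\omega=\|N-I\|+\|v\|=o_P(1)$. By (2.4), its density is $g(x)\{1+O(\omega)\}$ uniformly.

From the fifth part, form the histogram $\widehat g$ of $X^*$ on the shells $e^{l\eta}\le1+\|x\|<e^{(l+1)\eta}$, where $\eta=1/\log k$. Put $\bar r=(nk^{-d/(2q)})^{1/\alpha}$. Shell $l$ has probability at least $c\eta^pe^{-\alpha l\eta}$. Over the shells meeting $\{\|x\|\le\bar r\}$, the reciprocals of the expected counts therefore sum to at most $C\eta^{-p-1}\bar r^\alpha/n\to0$. On each shell, $g$ varies by a factor $1+O(\eta)$. Chebyshev's inequality gives $\sup_{\|x\|\le\bar r}|\widehat g(x)/g(x)-1|=o_P(1)$.

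Run Schedule I on $X^*$ with the weight $\lambda^{-(p-d)}\mathbf 1(\|x\|\le\bar r)\,\widehat g(Lx)/\widehat g(x)$, and with $h=k/n$. The exceedance probability given $X^*=x$ is $h[G^*(x)+O\{\varepsilon(2h)\}]$, where $G^*(x)=G_h\{N^{-1}(x-v)\}$. This is a function of $P_{S^*}x$, with $S^*=N^{-\top}S$. Three changes have to be controlled.

First, $\int G^*g=\int G_hg+o_P(1)$ and $\int G^*\Theta_hg=T_h^\circ+o_P(1)$. Indeed, $\Theta_h(Nx+v)-\Theta_h(x)=O(\omega^{1/2})$ when $\|x\|>\omega^{1/2}$. The remaining ball has $G_hg$-mass $O(\omega^{(p-d)/2})$, because the conditional density of $Q_SZ$ given $P_SZ$ is bounded. Thus the gap is preserved up to $o_P(1)$.

Second, the relative errors in the density and the weight change $\mathbb E\widehat T_h$ by $o_P(1)$, by Lemma 2(i). They change the bounds in that lemma only by a factor $1+o_P(1)$.

Third, since $\lambda\le k^{1/q}$, the truncation changes $\mathbb E\widehat T_h$ by at most $Ch^{-1}\Pr(\lambda\|Z\|>\bar r)\le Ck^{-d/(2q)}$.

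These bounds are uniform over the steps. Hence Lemmas 2 and 3 hold for $G^*$ and $S^*$, with $b(h)+o_P(1)$ in place of $b(h)$. The proof for Schedule I needs only that this quantity is at most $t_0^2$, so $D(\widehat S,S^*)=O_P(k^{-1/q})$. Finally, $\widehat\Sigma^{-1/2}S^*=\Sigma^{-1/2}S$ is exactly the CES of $Y$ given $X$, and $\widehat\Sigma^{-1/2}\widehat S$ estimates it at the same rate. ∎

**Proof of Theorem 3(ii).** Here $\kappa=0$. Let $h_{(m)}$ be the level of the $(m+1)$th largest response. Then $\Pr(h_{(k)}\le2k/n)\to1$. Given $h_{(m)}$, the top $m$ observations, in random order, are independent draws from the law of $(X,Y)$ given $Y>y_{h_{(m)}}$.

By (C1) and Lemma 1, $T_h-\mathrm{med}(T_h)I=M_S(T_h)+O\{\varepsilon(h)\}$ for $h\le h_0$. Consequently,
$$\widehat T_{(m)}-\mathrm{med}(\widehat T_{(m)})I=(m/k)M_S(T_{h_{(m)}})+E_m,$$
where $\mathbb E\{\|E_m\|\mathbf 1(h_{(m)}\le2k/n)\}\le C\{\varepsilon(2k/n)+k^{-1/2}\}$. All these matrices are bounded. The matrix in (2.3) is therefore
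$$k^{-1}\sum_{m\le k}(m/k)^2M_S(T_{h_{(m)}})^2+O_P\{\varepsilon(2k/n)+k^{-1/2}\}.$$
When $h_{(k)}\le2k/n$, the first term has column space $S$ and $\sigma_d\ge\gamma^2/3$. Apply (2.2). ∎

### S3 Proofs of the lower bounds

A function $\varphi(y,x)\ge0$ with $\int_0^\infty\varphi(y,x)\,dy\le1/2$ defines a law as follows. Given $X=x$, the response has density $\varphi(\cdot,x)$ on $[0,\infty)$, and its remaining mass is uniform on $[-1,0]$. For two such laws, the squared Hellinger distance $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ satisfies
$$H^2\le2\int_0^\infty\mathbb E\{\sqrt{\varphi_0(y,X)}-\sqrt{\varphi_1(y,X)}\}^2\,dy.\tag{S.4}$$
To see this, let $w_j=\int_0^\infty\varphi_j\,dy\le1/2$, and note that
$$|\sqrt{1-w_0}-\sqrt{1-w_1}|\le|\sqrt{w_0}-\sqrt{w_1}|\le\|\sqrt{\varphi_0}-\sqrt{\varphi_1}\|_{L^2(dy)}.$$
The same bound holds for the laws of $(\vec X,Y)$, with $\varphi_j$ replaced by its conditional mean given $\vec X$.

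We use Le Cam's two-point bound (Tsybakov 2009, Chapter 2). If $nH^2\le1/4$, the two $n$-sample laws are at total variation distance at most $1/2$. If their subspaces are at distance $\delta$, every estimator then has error at least $\delta/2$ with probability at least $1/4$ under one of them.

Let $f(v)=\cos^2(\pi v/2)\mathbf 1(|v|\le1)$. It is continuously differentiable, and $\sqrt f$ is Lipschitz. Put $m_S(x)=\log\langle P_Sx\rangle$ and
$$\varphi_S(y,x)=c_1e^{-\alpha y}\big[1+e^{\kappa\alpha y}f\{m_S(x)-\kappa y\}\big].$$
The integral of $e^{-(1-\kappa)\alpha y}f(m-\kappa y)$ over $y\ge0$ is bounded uniformly in $m$. We can thus fix $c_1>0$ so that $\int_0^\infty\varphi_S\,dy\le1/4$. As $R$ and $\vec X$ are independent,
$$\mathbb E\{\varphi_S(y,X)\mid\vec X\}=c_1e^{-\alpha y}\{1+K(y,\|P_S\vec X\|)\},\qquad K(y,t)=e^{\kappa\alpha y}\,\mathbb Ef(\log\langle tR\rangle-\kappa y).$$

**Lemma S1.** *There are $c_2,c_3>0$ such that the following holds for all sufficiently small $\gamma,c_0,h_0$. Suppose that $|\varphi-\varphi_S|\le w(y)e^{-\alpha y}$, where $w\le c_2$ is nonincreasing and vanishes for large $y$. Then $\varphi$ defines a law with*
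$$c_3e^{-\alpha y}\le\Pr(Y>y)\le Ce^{-\alpha y}\quad(y\ge0),\qquad\sup_x|\pi_h-\pi_h^S|\le Ch\,w(y_h)\quad(h\le h_0).$$
*If also $Cw(y_h)\le\varepsilon(h)$ for all $h\le h_0$, this law belongs to $\mathcal P_\kappa^*(\varepsilon)$ and has CES $S$.*

*Proof.* Take $c_2\le\min(c_1/2,\alpha/4)$. Then $\varphi\ge c_1e^{-\alpha y}/2$, and its mass is at most $1/2$. By (2.5), $K$ is bounded, which gives the bounds on $\Pr(Y>y)$. Take $h_0<c_3$, so that $y_h>0$. The function $\pi_h$ is within $w(y_h)e^{-\alpha y_h}/\alpha$ of a function of $P_Sx$, and hence within twice that distance of $\pi_h^S$. This proves the second bound and shows that $S$ is an EDR subspace.

Next, $K(y,t)$ has a strictly monotone limit $K_\infty(t)$ as $y\to\infty$. For $\kappa=0$, $K$ does not depend on $y$ and is strictly decreasing in $t$. For $\kappa>0$, the density of $R$ is asymptotic to a multiple of $r^{-1-\alpha}$. The substitution $r=e^{\kappa y}v$ gives
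$$K_\infty(t)=c\int_0^\infty f(\log tv)v^{-1-\alpha}\,dv=c't^\alpha,\qquad c'>0.$$
Under $\varphi_S$, dominated convergence now yields
$$e^{\alpha y}\,\mathbb E\{\vec X\vec X^\top\mathbf 1(Y>y)\}\to(c_1/\alpha)\,\mathbb E\big[\vec X\vec X^\top\{1+K_\infty(\|P_S\vec X\|)\}\big].$$
The same limit holds under $\varphi$, so $\mathbb E(\vec X\vec X^\top\mid Y>y)$ converges. By rotational symmetry, $M_S$ maps the displayed limit to
$$\frac{c_1p}{\alpha d(p-d)}\,\mathrm{Cov}\{\|P_S\vec X\|^2,K_\infty(\|P_S\vec X\|)\}\,P_S.$$
The covariance is nonzero by strict monotonicity. At any $y\geq0$, replacing $\varphi_S$ by $\varphi$ changes $e^{\alpha y}\mathbb E\{\vec X\vec X^\top\mathbf 1(Y>y)\}$ by at most $c_2/\alpha$. So the untrimmed version of (C2) holds for small $c_2$, $\gamma$ and $h_0$.

For $\kappa>0$, trimming does not affect this argument. The first term of $\varphi_S$ contributes a multiple of $I$, which $M_S$ annihilates. For $y\ge y_h$, the second term is supported on $\langle x\rangle\ge e^{\kappa y_h-1}\ge e^{-1}(c_3/h)^{\kappa/\alpha}$. There $\chi_h=1$ if $c_0$ and $h_0$ are small. The perturbation again contributes at most $c_2/\alpha$. ∎

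In the next two proofs, $S_0$ and $S_1$ are $d$-dimensional subspaces with $D(S_0,S_1)=\delta$, and $\varphi_0=\varphi_{S_0}$.

**Proof of Theorem 2(ii).** The alternative uses the tolerance in (C1) to imitate $S_0$ wherever it can. Write $m_j=m_{S_j}$. For a small $c_4\le1$, let
$$\beta_y=c_4e^{-\alpha sy}\,\mathbf 1\{y\le(2/\alpha)\log n\}.$$
Let $\widetilde m_y(x)$ be the point of $[m_1(x)-\beta_y,m_1(x)+\beta_y]$ nearest to $m_0(x)$. Define $\varphi_1$ as $\varphi_{S_1}$ with $\widetilde m_y$ in place of $m_1$. Then
$$|\varphi_1-\varphi_{S_1}|\le Cc_4e^{-\alpha ay}e^{-\alpha y}\,\mathbf 1\{y\le(2/\alpha)\log n\}.$$
Since $e^{-\alpha y_h}\le h/c_3$, Lemma S1 places both laws in $\mathcal P_\kappa^*(\varepsilon)$ when $c_4$ is small.

Put $\Delta=\min\{1,|m_0(X)-m_1(X)|\}$. We have $|\langle P_{S_0}X\rangle-\langle P_{S_1}X\rangle|\le\delta R$, and so $\Delta\le2\delta R/\langle P_{S_j}X\rangle$ for $j=0,1$. By (2.5),
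$$\Pr(\Delta\ge t\mid P_{S_j}X)\le C\min\{1,(\delta/t)^q\},\qquad\Pr\{m_j(X)\ge\kappa y-1\}\le Ce^{-\kappa\alpha y}.$$
The value $\widetilde m_y$ lies between $m_0$ and $m_1$, and equals $m_0$ if $\Delta<\beta_y$. Since $\sqrt f$ is Lipschitz and vanishes on $(-\infty,-1]$,
$$(\sqrt{\varphi_0}-\sqrt{\varphi_1})^2\le Ce^{-(1-\kappa)\alpha y}\Delta^2\,\mathbf 1(\Delta\ge\beta_y)\sum_{j=0}^1\mathbf 1(m_j\ge\kappa y-1).$$
Moreover, $\Delta^2\mathbf 1(\Delta\ge\beta)\le3\int_{\beta/2}^1t\,\mathbf 1(\Delta\ge t)\,dt$. Insert these bounds in (S.4), conditioning on $P_{S_j}X$ in the $j$th term. Integrating first in $y$, we obtain
$$H^2\le C\int_0^\infty e^{-\alpha y}\int_{\beta_y/2}^1t\min\{1,(\delta/t)^q\}\,dt\,dy\le C\int_0^1t^{1+1/s}\min\{1,(\delta/t)^q\}\,dt+Cn^{-2}.$$
The last integral is of order $\delta^q$, $\delta^q\log(1/\delta)$ or $\delta^{2+1/s}$, according as $q$ is less than, equal to or greater than $2+1/s$. With $\delta=2cr_n$ and $c$ small, $nH^2\le1/4$ for all large $n$. ∎

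**Proof of Theorem 3(i).** Let $\bar\alpha=\min(\alpha,1)$. For $0<t\le1$,
$$|\partial_tK(y,t)|\le Ct^{-1}e^{\kappa\alpha y}\,\mathbb E\big\{\min(1,t^2R^2)\mathbf 1(\langle tR\rangle\ge e^{\kappa y-1})\big\}\le Ct^{\bar\alpha-1}.$$
For $\kappa y\ge2$, the second inequality follows from $\Pr(tR\ge e^{\kappa y-2})\le Ct^\alpha e^{-\kappa\alpha y}$. For $\kappa y<2$, it follows from $\mathbb E\min(1,t^2R^2)\le Ct^{\bar\alpha}$. Hence, for every unit vector $\theta$,
$$\Gamma(y,\theta)=K(y,\|P_{S_0}\theta\|)-K(y,\|P_{S_1}\theta\|)\quad\text{satisfies}\quad|\Gamma(y,\theta)|\le C\delta^{\bar\alpha}.$$
Define $y_*>0$ by $c_3e^{-\alpha y_*}=h$, and put
$$\varphi_1(y,x)=\varphi_{S_1}(y,x)+c_1e^{-\alpha y}\,\Gamma(y,x/\|x\|)\,\mathbf 1(y\le y_*).$$
Choose $\delta^{\bar\alpha}=c_5\min\{\varepsilon(h),(nh)^{-1/2}\}$ with $c_5$ small. Lemma S1 applies with $w(y)=C\delta^{\bar\alpha}\mathbf 1(y\le y_*)$. Every threshold $y\le y_*$ has level at least $h$, and $\varepsilon$ is nondecreasing. So both laws belong to $\mathcal P_\kappa^*(\varepsilon)$, with subspaces $S_0$ and $S_1$.

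Given $\vec X$, the conditional means of $\varphi_0$ and $\varphi_1$ coincide for $y\le y_*$. For $y>y_*$, both are at least $c_1e^{-\alpha y}$, and they differ by at most $C\delta^{\bar\alpha}e^{-\alpha y}$. By the contour version of (S.4), the two laws of $(\vec X,Y)$ satisfy
$$nH^2\le Cn\delta^{2\bar\alpha}e^{-\alpha y_*}\le Cc_5^2\le1/4.$$
Le Cam's bound completes the proof. ∎
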